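# How Much Can a Tree of Shared Prefixes Gain When No Shared Pair Pays?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured sampling spends a token budget on reasoning candidates that share prefixes at several depths. For one branch position and sizes fixed in advance, Anonymous (2027) proved that independent sampling is never beaten exactly when $\rho\ge s$. Here $\rho$ is the share of success variance that the prefix explains, and $s$ is its share of generation. Deeper trees and sizes chosen after seeing a prefix were left open. We treat both, for a fixed problem, an expected token budget, and branches that follow one policy and run to the end. The exact statement fails already for three leaves, and we determine by how much. **If $\rho\ge s$ at its branch positions, a preset tree of any depth and width exceeds the coverage of independent sampling at the same budget by at most $\Delta=0.007096\ldots$, and this constant cannot be lowered.** If $\rho\ge s$ at every stopping time, the same sharp bound holds when each branch decides from its own prefix where and how often to fork. In both cases **$\lceil1.02k\rceil$ independent candidates match any tree that costs $k$ candidates**, and $\lceil k\rceil$ suffice when a candidate succeeds with probability $\mu\ge1/2$. Under the stopping-time hypothesis, even branch points chosen in hindsight need at least the fraction $(1+\mu)/2$ of the tokens of independent sampling stopped at its first success. This fraction is also sharp.

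## 1 Introduction

Repeated sampling solves a problem as soon as one candidate is correct, and the probability of that event is the **coverage** (Brown et al., 2024). Search and training systems lower the cost of each candidate by growing a tree, in which a prefix is generated once and continued several times (Yao et al., 2023; Hou et al., 2025). The leaves of such a tree are cheaper than independent samples, and they tend to fail together.

Anonymous (2027, Theorem 2) weighed these effects for allocations with one branch position and preset sizes. Independent sampling at the same expected budget does at least as well as all of them if and only if $\rho\ge s$, which says that one shared pair does not pay. Their proof uses the moments of a single conditional success probability, and they place multi-level trees and sizes chosen after seeing a prefix outside its scope. In a deeper tree, a small advantage at one level could compound over many levels. We ask: **if no shared pair pays, how much can a whole tree gain?**

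We assign each tree an **effective size**, which counts every fork by the success variance still unresolved where it occurs, and compare the tree with that many independent candidates. For trees without pruning, we find:

- **The pair criterion decides all preset trees up to 0.71 percentage points.** When $\rho\ge s$ at the branch positions, the gain over independent sampling is at most an explicit algebraic number $\Delta$, whatever the depth and width. The bound extends to prefix-dependent branching when $\rho\ge s$ at every stopping time (Section 3).
- **The gain does not compound.** Under the same hypotheses, the failure exponent of a tree exceeds that of independent sampling by less than 2%. For $\mu\ge1/2$ it does not exceed it at all (Section 3).
- **The defect is real.** Three leaves come arbitrarily close to $\Delta$. For preset trees, a stronger condition on a geometric mean removes the defect (Section 4).
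- **Hindsight saves less than half of the tokens.** If $\rho\ge s$ at every stopping time and every continuation is completed, the largest possible saving over sequential independent sampling is the fraction $(1-\mu)/2$ (Section 5).

Appendix A contains the proofs, and Appendix B discusses earlier work.

## 2 Trees at an Equal Budget

**Prefixes.** Fix a problem, a policy with a finite vocabulary and a finite generation allowance, and a verifier. We consider only prefixes of positive probability. For a prefix $h$, let $V(h)$ be the probability that its continuation is correct, and let $R(h)$ be the expected number of tokens that remain. At the empty prefix these equal $\mu\in(0,1)$ and $L$. Write $a=1-\mu$.

A **position** is a stopping time $\tau$ of one candidate, such as a fixed token count. With $V_\tau$ and $R_\tau$ evaluated at the prefix cut at $\tau$, the two fractions of Anonymous (2027) satisfy

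$$1-\rho(\tau)=\frac{\mathbb E[V_\tau(1-V_\tau)]}{\mu a},\qquad 1-s(\tau)=\frac{\mathbb E[R_\tau]}{L}. \tag{1}$$

**Trees.** A tree at a prefix $h$ is built by finitely many applications of four rules:

- *Stop*, if $h$ is a complete candidate.
- *Extend*: sample one token from the policy, then run a tree that may depend on that token.
- *Fork*: run two trees at $h$ independently.
- *Mix*: choose between two trees at $h$ by a coin toss.

Repeated forks give any branching factor, and forks at the empty prefix give independent candidates. A tree is **preset** if its branching diagram is fixed and its $j$-th fork occurs at a prescribed position $\tau_j$ of its lineage, with positions nondecreasing along each lineage. Forking a finished candidate costs nothing and changes nothing.

**Budget and effective size.** For a tree at the empty prefix, let $C$ be its coverage, and put

$$k=1+\frac1L\,\mathbb E\sum_{\text{forks}}R(h),\qquad n=1+\frac1{\mu a}\,\mathbb E\sum_{\text{forks}}V(h)\big(1-V(h)\big), \tag{2}$$

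where $h$ is the prefix at the fork. The tree generates $kL$ tokens in expectation, and $n$ is its effective size. Every lineage of a preset tree is distributed as an ordinary candidate, so for such a tree

$$k=1+\sum_j\big(1-s(\tau_j)\big),\qquad n=1+\sum_j\big(1-\rho(\tau_j)\big). \tag{3}$$

Independent sampling at budget $k$, randomized between adjacent integers, has coverage

$$I(k)=1-a^{\lfloor k\rfloor}\big(1-(k-\lfloor k\rfloor)\mu\big).$$

## 3 What a Tree Can Gain

**The constants.** Let $\xi=0.25643\ldots$ be the positive root of $9\xi^3+9\xi^2+\xi=1$, and set

$$\Delta=\frac{\xi^2(1+\xi)^2(1+2\xi)^2}{(2+4\xi+3\xi^2)^3}=0.007096\ldots$$

Let $\kappa(\mu)=1$ for $\mu\ge1/2$. For $\mu<1/2$, let

$$\kappa(\mu)=\min\Big\{\frac{4\log2}{e},\ \frac{\mu}{a\log(1/a)}\Big\}<1.02 .$$

**Theorem 1** (coverage of a tree). *On every problem with $0<\mu<1$, every tree of effective size $n$ satisfies:*

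*(a) $C\le I(n)+\Delta$, and $C\le I(n)$ if $n\le2$;*

*(b) $C\le1-(1-\mu)^{\kappa(\mu)n}$.*

Theorem 1 assumes nothing about costs. It says that the variances at the forks control coverage, up to $\Delta$, although coverage depends on the joint law of all leaves. Comparing $n$ with $k$ gives the criterion.

**Theorem 2** (when a tree can pay). *Let $0<\mu<1$, and let $\mathcal M$ be a set of positions containing $0$. The following are equivalent:*

*(i) $\rho(\tau)\ge s(\tau)$ for every $\tau\in\mathcal M$;*

*(ii) every preset tree with forks in $\mathcal M$ satisfies $C\le I(k)$ if $k\le2$, and $C\le I(k)+\Delta$ if $k>2$.*

*Under (i), these trees also satisfy $C\le1-(1-\mu)^{\kappa(\mu)k}$. If (i) holds for all stopping times, then all three bounds hold for every tree, preset or not.*

The proof follows two quantities up the tree: the failure probability and the accumulated variance at the forks. Extending a prefix averages them, and forking multiplies failure probabilities. A convex function that respects this multiplication therefore bounds trees of every depth, which gives Theorem 1(b). It also gives part (a), except for $2<n<3$. The worst case lies in that range, and we find it with exact supporting planes.

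**Scope.** Both theorems concern one problem and an expected budget. The additive bound can be averaged over a benchmark when the hypothesis holds on each problem. Pruning, changes of policy and continuations forced to differ are not covered. For single-level preset allocations, the theorem of Anonymous (2027) shows that $\Delta$ can be dropped. The next section shows that it cannot be dropped in either of the two extensions.

## 4 The Defect and How to Remove It

**A three-leaf example.** Let every candidate have 25 tokens. The first token sets $V$ to $0.6$ or $0.4$ with equal probability, so $\mu=1/2$. The outcome is revealed by token 2 in the first case and by token 14 in the second. All other tokens are filler.

Then $\rho(1)=0.04$, $\rho(m)=0.52$ for $2\le m\le13$, and $\rho(m)=1$ afterwards. Hence $\rho(m)\ge s(m)=m/25$ at every $m$.

Fork after token 1, and fork one branch again after token 13. This costs 61 tokens, or $k=2.44$. The coverage is

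$$C=1-\tfrac12\big(0.4^2+0.6^3\big)=0.812,\qquad\text{whereas}\qquad I(2.44)=0.805 .$$

The late fork gives a fresh attempt precisely on the prefixes that are more likely to fail. The profile $\rho$ averages over prefixes and does not record this.

**Proposition 1** (sharpness).

*(a) The supremum of $C-I(k)$ equals $\Delta$ in each of two classes. The first consists of preset three-leaf trees on problems with $\rho(m)\ge s(m)$ at every token count. The second consists of single prefixes given two or three continuations according to their content, on problems with $\rho\ge s$ at every stopping time.*

*(b) As $\mu\to0$, the smallest factor that can replace $\kappa(\mu)$ in Theorem 1(b) is $1+\mu/2+O(\mu^{4/3})$.*

Thus $\kappa$ is exact for $\mu\ge1/2$ and correct to first order on hard problems. We do not claim that it is optimal in between.

**An exact guarantee.** Put $U_\tau=1-V_\tau$, and condition on the candidate failing. The conditional arithmetic mean of $U_\tau$ is then $\mathbb E[U_\tau^2]/a=a+\mu\rho(\tau)$. Define $g(\tau)\le\rho(\tau)$ from the conditional geometric mean:

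$$a+\mu g(\tau)=\exp\big(\mathbb E[U_\tau\log U_\tau]/a\big).$$

**Proposition 2** (geometric criterion). *If $g(\tau_j)\ge s(\tau_j)$ at every fork of a preset tree, then $C\le I(k)$.*

## 5 Branch Points Chosen in Hindsight

A branch of a tree sees only its own prefix. A **sequential procedure** may look at everything. In each round it picks the empty prefix or any prefix of an earlier candidate, and generates one continuation to the end. Its choices, including when to stop, may use all generated text, all verifier outcomes and the function $V$. As before, $C$ is its coverage and $kL$ its expected cost.

The natural baseline now stops at its first success, and so obtains coverage $C$ at budget $C/\mu$.

**Theorem 3** (the value of hindsight). *If $\rho\ge s$ at every stopping time, then every sequential procedure satisfies*

$$k\ \ge\ \frac{1+\mu}{2}\cdot\frac C\mu .$$

*For every $\mu\in(0,1)$, the factor $(1+\mu)/2$ is the best possible under this hypothesis.*

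## 6 Conclusion

A test on shared pairs controls trees of arbitrary depth, provided that all branches follow the policy and run to the end. If the test holds at the branch positions of a preset tree, or at all stopping times for prefix-dependent branching, the largest possible gain in coverage is exactly $\Delta$. Under the stopping-time hypothesis, hindsight can be worth much more, though always less than a factor of two in tokens. The optimal $\kappa(\mu)$ at intermediate $\mu$ and the effect of pruning remain open.

## A Proofs

**Notation.** For a tree at a prefix $h$, write $u=1-V(h)$, $v=1-u$ and $t=\log(1/u)$. Let $F$ be the probability that all leaves fail, and put $\ell=\log(1/F)$. Let $Y$ be the expected sum of $V(1-V)$ over the forks. At the empty prefix, $u=a$ and $Y=(n-1)\mu a$.

The rules act on the triple $(u,F,Y)$ as follows. Stopping gives $(0,0,0)$ or $(1,1,0)$. Extending and mixing take averages. Forking gives

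$$F=F_1F_2,\qquad Y=Y_1+Y_2+uv .$$

By induction, $(u,F)$ lies in the convex set $\mathcal D=\{0<F\le u\le1\}\cup\{(0,0)\}$. Throughout, $\Phi(p)=1-p+p\log p$.

### A.1 Two convex bounds

**Lemma 1** (induction over a tree). *Let $W$ be convex on $\mathcal D$, with $W(0,0)=W(1,1)=0$ and*

$$W(u,F_1F_2)\le W(u,F_1)+W(u,F_2)+\chi(u). \tag{4}$$

*Then for every tree, the expected sum of $\chi(1-V)$ over its forks is at least $W(u,F)$.*

*Proof.* The claim holds at a stop. Jensen's inequality preserves it under extending and mixing, and (4) preserves it under forking. □

Let $\Lambda(t)=v/t=\int_0^1e^{-\theta t}d\theta$. This function is log-convex. The expansion $\log\Lambda=-t/2+\sum_{j\ge1}\log\big(1+t^2/(4\pi^2j^2)\big)$ gives

$$(\log\Lambda)'(0)=-\tfrac12,\qquad 0\le(\log\Lambda)''\le\tfrac1{12}. \tag{5}$$

Put $t_1=\log2$, $\gamma=1/\log2=1.44269\ldots$ and $A=e/(4\log2)=0.98041\ldots$. Define

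$$\psi_0(u)=\frac{uv}{t}=\int_0^1u^{1+\theta}d\theta,\qquad \psi(u)=\begin{cases}\psi_0(u),&u\le1/2,\\ Au^\gamma,&u\ge1/2,\end{cases}\qquad \kappa_0=\frac{\psi_0}{\psi}.$$

As a function of $t$, $\log(Au^\gamma)$ is the tangent to $\log\psi_0$ at $t_1$. Hence $\psi$ is $C^1$, and (5) gives, for $t\le t_1$,

$$1\le\kappa_0\le1/A,\qquad 0.01978-0.05731\,t\ \le\ \log\kappa_0\ \le\ (t_1-t)^2/24. \tag{6}$$

The linear lower bound comes from the tangent at $t=0$. Finally, let

$$W_1(u,F)=\begin{cases}u-F,&F\ge u^2,\\ uv+u^2(\ell-2t),&F\le u^2,\end{cases}\qquad W_2(u,F)=\psi(u)\,\ell-uv,$$

both taken to be zero at the origin.

**Lemma 2** (variance needed for a given failure probability). *Every tree satisfies $Y\ge\max\{W_1,W_2\}$. In particular, $Y\ge u-F$.*

*Proof.* We apply Lemma 1 to the maximum, with $\chi=uv$.

*Step 1: the function $W_1$.* We have $W_1=u-F+F\,\Phi(\max\{u^2/F,1\})\ge u-F$. The last term is the perspective of a convex nondecreasing function, evaluated at the convex function $u^2$. So $W_1$ is convex.

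For fixed $u>0$, the function $\omega(y)=W_1(u,ue^{-y})$ satisfies

$$\omega(0)=0,\qquad\omega(t)=uv,\qquad\omega'(y)=\max\{ue^{-y},u^2\}. \tag{7}$$

It is concave and therefore subadditive on $[0,\infty)$. With $y_i=\log(u/F_i)$, the inequality $\omega(y_1+y_2+t)\le\omega(y_1)+\omega(y_2)+\omega(t)$ is (4) for $W_1$. The function $W_2$ satisfies (4) with equality. Hence the maximum satisfies (4).

*Step 2: the Hessian of $W_2$.* It is positive semidefinite exactly when

$$\psi''\ell+2\ge\psi'^2/\psi. \tag{8}$$

We show that (8) holds in two ranges.

First let $u<1/2$ and $\ell\ge2t$. Differentiating $t\psi=uv$ twice gives

$$\psi'^2/\psi-2-t\psi''=(\psi'-\psi/u)^2/\psi .$$

Since $\psi''\ge0$, it suffices to show $uv\psi''\ge(\psi'-\psi/u)^2$. This reads

$$v\int_0^1\theta(1+\theta)u^\theta d\theta\ \ge\ \Big(\int_0^1\theta u^\theta d\theta\Big)^2,$$

which holds because $\int_0^1\theta u^\theta d\theta\le1/2\le v$.

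Next let $u>1/2$ and $\ell\ge0.078+1.77t$. Then

$$\psi'^2/\psi-\psi''\ell=A\gamma\,e^{(2-\gamma)t}\big(\gamma-(\gamma-1)\ell\big)\le1.4145\,e^{0.5574t}\cdot1.4082\,(1-0.556t)<2,$$

using $1-0.556t\le e^{-0.556t}$ and $t\le t_1$.

*Step 3: where $W_2$ exceeds $W_1$.* Let $0<u<1$. For $t\le\ell\le2t$ we have $W_2\le\psi_0\ell-uv\le u-e^{-\ell}=W_1$. Indeed, the last inequality compares a linear and a concave function of $\ell$ that agree at both ends.

For $\ell>2t$, put $\delta=1-1/\kappa_0$. Then

$$W_2-W_1=(\psi_0-u^2)(\ell-2t)-\delta\psi_0\ell,\qquad \psi_0-u^2=\psi_0\Big(1-\frac t{e^t-1}\Big)\le\frac{\psi_0t}2 .$$

So $W_2>W_1$ forces $\ell>2t+4\delta$. For $u>1/2$, (6) gives $4\delta\ge3.96\log\kappa_0\ge0.078-0.23t$. By Step 2, $W_2$ is therefore locally convex on the open set $\{W_2>W_1\}$; it is $C^1$ across $u=1/2$.

*Step 4: the maximum.* Restrict $\max\{W_1,W_2\}$ to a segment in the interior of $\mathcal D$. It has a local supporting line at every point, taken from $W_1$ where $W_1\ge W_2$ and from $W_2$ elsewhere. A continuous function with this property is convex. Convexity extends to the boundary by continuity, and to the origin because both functions tend to zero along rays. The maximum vanishes at $(0,0)$ and $(1,1)$, so Lemma 1 applies. □

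*Proof of Theorem 1(b).* At the empty prefix, $Y+uv=n\,uv=n\psi_0t$. The bound $Y\ge W_2$ gives $\ell\le\kappa_0nt$.

By (7), $W_1\ge u^2(\ell-t)$, and $uv\ge u^2t$. So $Y\ge W_1$ gives $u^2\ell\le n\,uv$. Together,

$$F\ge a^{\kappa_0n}\quad\text{and}\quad F\ge a^{\kappa_1n},\qquad\text{where }\kappa_1=\frac{\mu}{at}=e^t\Lambda(t). \tag{9}$$

Now $\kappa_0=1$ for $\mu\ge1/2$, and $\kappa_0\le1/A$ always. □

### A.2 Rounding to whole candidates

Elementary maximization gives, for real $\theta$, $x\ge0$ and $\kappa\ge1$,

$$1-\theta v-u^\theta\le\Phi(\Lambda(t)),\qquad u^x-u^{\kappa x}\le\frac{\log\kappa}{e}. \tag{10}$$

Define $G(t)=e^{-3t}\Phi(\Lambda(t))+(\log\kappa_0)/e$.

**Lemma 3** (rounding error). *We have $G(t)<0.0069$ for $t\ge0.03$, and $G(t)<0.0065$ for $0.08\le t\le0.25$.*

*Proof.* Since $e^{-t/2}\le\Lambda\le1$ and $\Phi$ decreases on $(0,1]$,

$$\Phi(\Lambda)\le\Phi(e^{-t/2})=\frac{t^2}8\int_0^12\theta e^{-\theta t/2}d\theta. \tag{11}$$

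The integral is decreasing and log-convex in $t$. It equals $1$ at $0$ and $0.796\ldots<2^{-0.3}$ at $t_1$. So on $[0,t_1]$, using (6),

$$G(t)\le\bar G(t):=\frac{t^2e^{-3.3t}}8+\frac{(t_1-t)^2}{24e}.$$

For $t\ge t_1$ we have $\kappa_0=1$, and $t^2e^{-3t}$ decreases. Hence $G(t)\le\bar G(t_1)$ there.

The minimum of $(y^2-4y+2)e^{-y}$, attained at $y=3-\sqrt3$, exceeds $-0.42$. Thus $\bar G''\ge-0.42/8+1/(12e)>-0.022$. On an interval of length $b$, the function $\bar G$ therefore exceeds its larger endpoint value by at most $0.003\,b^2$. Both claims follow from these upper bounds:

| $t$ | 0.03 | 0.08 | 0.2 | 0.25 | 0.5 | $t_1$ |
|---|---|---|---|---|---|---|
| $\bar G(t)\le$ | 0.00685 | 0.00638 | 0.00632 | 0.00644 | 0.00658 | 0.00610 |

□

### A.3 Between two and three candidates

For $\lambda\in(0,1)$, write $\sigma=1-\lambda$ and $d=u-\lambda$, so that $\sigma=v+d$. Define the **excess** of a tree by

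$$X_\lambda=u^2-F-\lambda(Y-uv).$$

For every real $p$, the quantity $X_\lambda-\sigma(u-p)^2$ is affine in $(u,F,Y)$. Also $X_\lambda=0$ at a stop. **So a bound $X_\lambda\le\sigma(u-p)^2$ holds for all trees once it holds for trees that begin with a fork.**

At a fork,

$$X_\lambda=u^2-F_1F_2-\lambda(Y_1+Y_2). \tag{12}$$

If $u\le\lambda$, then $Y_i\ge u-F_i$ gives $X_\lambda\le-(u-F_1)(u-F_2)\le0$. Only forks with $u>\lambda$ need attention.

For such a fork, Lemma 2 and the subadditivity of $\omega$ give $Y_1+Y_2\ge W_1(u,F')$, where $F'=F_1F_2/u$. The expression $u^2-uF'-\lambda W_1(u,F')$ is largest at $F'=\lambda u$. Therefore

$$X_\lambda\le u^2\big[\Phi(\lambda)-\lambda\big(r-\log(1+r)\big)\big],\qquad r=v/u. \tag{13}$$

**Lemma 4** (a first bound). *Let $c=0.18$. Every tree satisfies $X_\lambda\le\sigma(\sigma+c-v)_+^2$ for every $\lambda\in(0,1)$.*

*Proof.* It suffices to prove $X_\lambda\le\sigma(w-v)^2$ for each fixed $w\ge\sigma+c$, and then to take $w=\max\{v,\sigma+c\}$. This bound has the form above, with $p=1-w$. So consider a fork with $u>\lambda$. Then $v<\sigma$, and the case $w=\sigma+c$ implies the others.

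Put $r_0=\sigma/\lambda>r$. From $\log\lambda\le-2\sigma/(2-\sigma)$ we get

$$\frac{\Phi(\lambda)}\sigma\le\frac\sigma{2-\sigma}=\frac{r_0}{2+r_0}.$$

If $w\ge1$, then (13) gives $X_\lambda\le\sigma u^2\le\sigma(w-v)^2$. So let $w<1$, which implies $r_0<5$.

The bracket in (13) vanishes at $r=r_0$, and $(r-\log(1+r))/r^2$ is decreasing. Hence the bracket is at most $\Phi(\lambda)(1-r^2/r_0^2)$. Also $(w-v)/u=w-(1-w)r$. By the Cauchy–Schwarz inequality,

$$\sqrt{\frac{\Phi(\lambda)}\sigma\Big(1-\frac{r^2}{r_0^2}\Big)}+(1-w)r\ \le\ \sqrt{\frac{\Phi(\lambda)}\sigma+(1-w)^2r_0^2}\,.$$

It remains to show that the right side is at most $w$. Since $w^2-(1-w)^2r_0^2=c^2+2cr_0-c^2r_0^2$, this follows from

$$(2+r_0)(c^2+2cr_0-c^2r_0^2)-r_0=0.0648-0.2476r_0+0.2952r_0^2-0.0324r_0^3\ \ge0 .$$

For $r_0\le1$, the cubic is at least $0.0648-0.2476r_0+0.2628r_0^2$, which has negative discriminant. On $[1,5]$, the concave function $-0.2476+0.2952r_0-0.0324r_0^2$ is positive at both ends. □

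**The extremal point.** Define

$$v_*=\frac{1+\xi}{2+4\xi+3\xi^2},\qquad d_*=\xi v_*,\qquad\sigma_*=v_*+d_*,\qquad\varepsilon=\frac{d_*(\sigma_*+d_*)}{\sqrt{\sigma_*}} .$$

Numerically, $v_*=0.38983\ldots$, $d_*=0.09996\ldots$, $\sigma_*=0.48979\ldots$ and $\varepsilon=0.084240\ldots$. Substitution shows that $\varepsilon^2=\Delta$. With $\sigma=v+d$, let

$$f(v,d)=\frac{(d\sqrt\sigma+\varepsilon)^2}d-v(1-v).$$

Then $f$ and its gradient vanish at $(v_*,d_*)$. Indeed, $f_d=0$ by the choice of $\varepsilon$. The equations $f_v=0$ and $f=0$ read

$$(1-2v_*)(1+\xi)=v_*\xi(2+3\xi),\qquad(1-v_*)(1+\xi)=v_*\xi(2+3\xi)^2 .$$

The first defines $v_*$, and their difference is the cubic equation for $\xi$.

Put $\alpha=v-v_*$ and $\beta=d-d_*$. Subtracting from each term of $f=d\sigma+v^2-v+\varepsilon^2/d+2\varepsilon\sqrt\sigma$ its tangent gives the identity

$$f=\alpha^2+\alpha\beta+\beta^2+\frac{\varepsilon^2}{d_*^2}\cdot\frac{\beta^2}d-\frac{\varepsilon}{\sqrt{\sigma_*}}\cdot\frac{(\alpha+\beta)^2}{(\sqrt\sigma+\sqrt{\sigma_*})^2}. \tag{14}$$

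**Lemma 5** (the sharp bound). *Every tree satisfies $X_\lambda\le(d\sqrt\sigma+\varepsilon)^2$ for every $\lambda\in(0,1)$.*

*Proof.* The right side is $\sigma(u-p)^2$ with $p=\lambda-\varepsilon/\sqrt\sigma$. So it suffices to consider a fork with $u>\lambda$.

**Case 1: $\lambda\ge u^2$.** Here $0<d\le uv\le1/4$. Put $J=d/u+c-v$, so that $J\le c$. We first show that

$$X_\lambda\le d\,(uv+J_+^2). \tag{15}$$

If both $F_i>\lambda$, then (12) and $Y_i\ge u-F_i$ give

$$X_\lambda\le d^2-(F_1-\lambda)(F_2-\lambda)\le d\,uv .$$

Otherwise, say $F_2\le\lambda$. Then $F_1F_2+\lambda Y_1\ge uF_2$, so

$$X_\lambda\le u^2-uF_2-\lambda Y_2=d\,uv+uX^{(2)}_{\lambda/u},$$

where $X^{(2)}$ is the excess of the second subtree. Lemma 4 bounds the last term by $dJ_+^2$. This proves (15), and it remains to show that $f\ge J_+^2$.

In (14), $\varepsilon^2/(d_*^2d)\ge2.84$. The coefficient of $(\alpha+\beta)^2$ is at most $0.25$ in absolute value, and at most $0.12$ when $v\ge0.1$. Hence $f\ge0.73\alpha^2$ always, and

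$$f\ge Q:=0.88\alpha^2+0.76\alpha\beta+3.72\beta^2\ge0.84\alpha^2\qquad(v\ge0.1).$$

These bounds give $f\ge0$, and they give $f\ge c^2$ unless $0.19\le v\le0.6$. So we may assume that $v$ lies in this range and that $0\le J\le c$.

Checking discriminants shows that $Q\ge(-x\alpha+y\beta)^2$ for $(x,y)=(0.6,1.18)$ and for $(x,y)=(0.2,1.7)$. Since $d=(1-v)(v-c+J)$,

$$-x\alpha+y\beta-J\ \ge\ x(0.3898-v)+y\big((1-v)(v-c+J)-0.1\big)-J .$$

The right side is concave in $v$ and affine in $J$, so on a rectangle it is smallest at a corner. Lower bounds at the corners are:

| $(x,y)$ | range of $v$ | left end, $J=0$ | left end, $J=c$ | right end, $J=0$ | right end, $J=c$ |
|---|---|---|---|---|---|
| $(0.6,1.18)$ | $[0.19,0.32]$ | 0.011 | 0.003 | 0.036 | 0.0006 |
| $(0.2,1.7)$ | $[0.32,0.6]$ | 0.005 | 0.033 | 0.073 | 0.015 |

All are positive, so $f\ge Q\ge J^2$.

**Case 2: $\lambda<u^2$.** If $\log(1/\lambda)\le0.1$, then (13) gives $X_\lambda\le\Phi(\lambda)\le(\log\lambda)^2/2<\varepsilon^2$, which suffices. So assume $\log(1/\lambda)>0.1$.

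By $Y\ge W_2$,

$$X_\lambda\le u^2+2\lambda uv-e^{-\ell}-\lambda\psi\ell\ \le\ E(u):=u^2+2\lambda uv-1+\Phi(\lambda\psi(u)).$$

The maximum over $\ell$ is attained at $\ell_*=-\log(\lambda\psi)$. We show that

$$H(u)=\big((u-\lambda)\sqrt\sigma+\varepsilon\big)^2-E(u)$$

is nonnegative on $[\sqrt\lambda,1]$, by proving that it is convex and has nonnegative value and slope at the left end.

*Convexity.* The function $H$ is $C^1$, and $H''=\lambda(\psi''\ell_*+2-\psi'^2/\psi)$ for $u\ne1/2$. We always have $\ell_*\ge2t$. For $u>1/2$,

$$\ell_*\ge\max\{0.1,2t\}+\gamma t\ge0.08+1.84t .$$

So (8) applies and $H''\ge0$.

In the rest of the proof, $u=\sqrt\lambda$. Thus $\sigma=1-u^2$, $d=uv$ and $t>0.05$.

*Value at the left end.* Write $\ell_*=\kappa_0tx$ with $x>0$. By (10),

$$E(u)=u^2v^2+u^3\big(1-(x-3)v\big)-u^{\kappa_0x}\le u^2v^2+G(t).$$

Hence $H(u)\ge\Delta-G(t)-B$, where

$$B=(u^2v)^2\Big(1-\frac{2\varepsilon\sqrt\sigma}{u^3v}\Big),\qquad\Big(\frac{u^3v}{\sqrt\sigma}\Big)^2=e^{-6t}\tanh\frac t2\le\frac{te^{-6t}}2 .$$

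The function $te^{-6t}/2$ is unimodal, with maximum $1/(12e)$ at $t=1/6$. At $t=0.08$ and $t=0.25$ it is below $0.028<4\varepsilon^2$. So $B\le0$ outside $[0.08,0.25]$.

Inside that interval, $u^2v$ increases with $t$, which gives

$$B\le0.1216^2\cdot0.0378\ \text{ on }[0.08,0.2],\qquad B\le0.1342^2\cdot0.0293\ \text{ on }[0.2,0.25].$$

Both products are below $0.00056$. By Lemma 3, $G+B<0.00706<\Delta$ in every case.

*Slope at the left end.* Differentiation gives

$$\frac{H'(u)}{u^2v}=\frac{\psi'\ell_*}v+\frac{2\varepsilon\sqrt\sigma}{u^2v}-(4+2u).$$

The middle term is at least $2\varepsilon\,(te^{-4t}/2)^{-1/2}$. This exceeds $0.78$ for all $t$, and it exceeds $2$ for $u\le1/3$.

For $u\le1/2$ we have $\ell_*\ge3t$ and $\psi'\ell_*/v=(u\psi'/\psi)\,\ell_*/t$. Moreover, (5) and the monotonicity of $\Lambda$ give $u\psi'/\psi\ge\max\{1,\,3/2-t/12\}$. So the first two terms sum to at least $3+2$ for $u\le1/3$, and to at least $4.22+0.78$ for $1/3\le u\le1/2$. Both sums equal $5\ge4+2u$.

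For $u\ge1/2$ we have $\psi'\ge A\gamma v/t$, $\ell_*=(2+\gamma)t+\log(1/A)$ and $t\le2t_1v$. These give $\psi'\ell_*/v\ge4.86+0.02/v$. Therefore

$$\frac{H'(u)}{u^2v}\ge\frac{0.02}v+2v-0.36\ge0.04 .$$

This completes Case 2. □

### A.4 The remaining statements

*Proof of Theorem 1(a).* We work at the empty prefix, where $u=a$.

For $n\le2$, Lemma 2 gives $F\ge a-(n-1)\mu a=1-I(n)$.

For $2\le n\le3$, take $\lambda=a$ in Lemma 5, so that $d=0$. Then

$$F\ge a^2-(n-2)a^2\mu-\Delta=1-I(n)-\Delta .$$

For $n\ge3$, (9) and (10) give

$$C-I(n)\le a^3\Phi(\Lambda(t))+\frac{\log\min\{\kappa_0,\kappa_1\}}e .$$

For $t\ge0.03$ this is below $\Delta$ by Lemma 3. For $t<0.03$, (11) and (5) bound it by $t^2/8+(t/2+t^2/24)/e<0.006$. □

*Proof of Theorem 2.* Under (i), Equation (3) gives $n\le k$ for preset trees. The bounds of Theorem 1 increase with $n$, so (ii) and the exponential bound follow.

Conversely, a single fork at $\tau$ has $k=2-s(\tau)\le2$ and $C-I(k)=\big(s(\tau)-\rho(\tau)\big)\mu a$. So (ii) implies (i). This direction is Proposition 1 of Anonymous (2027).

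Now let (i) hold for all stopping times. Apply (1) to the time that stops at $h$ if the candidate passes through $h$, and at the end otherwise. This gives

$$\frac{V(h)\big(1-V(h)\big)}{\mu a}\le\frac{R(h)}L\qquad\text{for every prefix }h. \tag{16}$$

By (2), every tree then has $n\le k$, and Theorem 1 applies. □

Taking expectations shows that (16) in turn implies $\rho\ge s$ at every stopping time.

*Proof of Proposition 1.* (a) Theorem 2 gives the upper bounds. For the lower bounds, take $\mu=\sigma_*$, $\lambda=a$ and $u_*=1-v_*$. The equation $f_v=0$ says that $v_*=\lambda-\varepsilon/\sqrt{\sigma_*}$.

Let the first token set the failure probability to $u_*$ with probability $\theta$ and to $v_*$ otherwise, where $\theta=0.546\ldots$ makes the mean equal to $a$. Use three continuations in the first case and two in the second.

The excesses in the two cases are $u_*v_*d_*$ and $0$. Both give equality in Lemma 5, the first because $f(v_*,d_*)=0$. That inequality is affine in $(u,F,Y)$, so equality also holds at the empty prefix. Put

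$$1-\rho_1=\frac{u_*v_*}{\mu a},\qquad1-\rho_2=\frac{\theta u_*v_*}{\mu a}.$$

Then $n=3-\rho_1-\rho_2=2.47\ldots$, and so $C=I(n)+\Delta$.

It remains to make $k$ approach $n$. Give every candidate $L$ tokens, and put $m_i=\lfloor\rho_iL\rfloor$. Tokens not mentioned below are filler.

For the second class, let token $m_1+1$ reveal the outcome, and branch after token $m_1$. Then (16) holds, and $k\to n$ as $L\to\infty$.

For the first class, let token $m_1+1$ reveal the outcome in the case $v_*$, and token $m_2+1$ in the case $u_*$. Then $\rho(m)$ equals $\rho_1$ on $[1,m_1]$, $\rho_2$ on $(m_1,m_2]$, and $1$ afterwards. Hence $\rho(m)\ge m/L=s(m)$. Fork at $m_1$, and fork one branch again at $m_2$. This preset tree has the same $C$ and $n$, and again $k\to n$.

(b) The upper bound is $\kappa_1=1+\mu/2+O(\mu^2)$. For the lower bound, put $z=\mu^{1/3}$. Let the first token set $V$ to $z$ or to $\eta<\mu$, with mean $\mu$. Use two continuations in the first case and $\lceil z^2/\eta\rceil$ in the second. As $\eta\to0$,

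$$F\to z^2(1-z)^2+(1-z^2)e^{-z^2},\qquad n\mu a\to z^3(1-z^3)+z^3(1-z)+(1-z^2)z^2 .$$

In this limit,

$$\log(1/F)=z^2+2z^3-2z^4+2z^5+O(z^6),\qquad n\mu a=z^2+2z^3-2z^4+O(z^6).$$

Their ratio is $1+2\mu+O(\mu^{4/3})$. Multiplying by $\mu a/\log(1/a)=1-3\mu/2+O(\mu^2)$ gives $\log(1/F)/\big(n\log(1/a)\big)=1+\mu/2+O(\mu^{4/3})$. □

*Proof of Proposition 2.* The function $W=u\log(u/F)$ is convex. It satisfies (4) with equality for $\chi(u)=-u\log u$. Lemma 1 gives

$$F\ge a\prod_j\big(a+\mu g(\tau_j)\big)\ge a\prod_j\big(a+\mu s(\tau_j)\big)=\mathbb E[a^K].$$

Here $K$ is one plus a sum of independent Bernoulli variables with means $1-s(\tau_j)$, so $\mathbb E K=k$. The function $1-I$ is convex and equals $a^K$ at integers $K$. Jensen's inequality gives $\mathbb E[a^K]\ge1-I(k)$. □

*Proof of Theorem 3.* Let $M$ be the largest value of $V$ over the prefixes seen so far. It starts at $\mu$, never decreases, and equals one after a success.

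Suppose a round continues a prefix $h$ with $V(h)=y\le M$. By Doob's maximal inequality, the martingale $V$ reaches level $z$ along this continuation with probability at most $y/z$. Given the history, the expected increase of $M^2$ is therefore at most

$$\int_M^12z\cdot\frac yz\,dz=2y(1-M)\le2y(1-y)\le2\mu a\,\frac{R(h)}L,$$

where the last step is (16). Summing over rounds gives $(1-\mu^2)C\le2\mu ak$, which is the stated bound.

For sharpness, put $\eta=a/N$ and $y_i=\mu+i\eta$ for $0\le i\le N$. A candidate passes through stages, starting with stage $0$. The first token of stage $i$ moves $V$ from $y_i$ to $y_{i+1}$ with probability $y_i/y_{i+1}$, and to $0$ otherwise. Filler follows, so that the stage has bounded length with mean $K\eta y_i$, for a large constant $K$. The candidate ends after a stage that reaches $0$ or $1$.

At the start of stage $i$,

$$R=\sum_{j=i}^{N-1}\frac{y_i}{y_j}\,K\eta y_j=Ky_i(1-y_i).$$

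So (16) holds with equality at the start of each stage. It also holds inside the stages, where $V$ has already moved and filler remains.

Continue from the start of the highest stage reached, until the first success. Then $C=1$. A round started in stage $i$ raises $M^2$ in expectation by

$$\sum_{j=i}^{N-1}\big(y_{j+1}^2-y_j^2\big)\frac{y_i}{y_{j+1}}\ \ge\ \Big(2-\frac\eta\mu\Big)y_i(1-y_i)=\Big(2-\frac\eta\mu\Big)\mu a\,\frac RL .$$

Summing over rounds gives $1-\mu^2\ge(2-\eta/\mu)\mu ak$. As $N\to\infty$, the budget $k$ tends to $(1+\mu)/(2\mu)$. □

## B Related Work

**Shared prefixes and coverage.** The closest result is Theorem 2 of Anonymous (2027). We take from that paper the two fractions, the cost accounting and the randomized comparison. The last step of our Proposition 2 is its argument for replacing a random candidate count by adjacent integers. Bay & Yearick (2026) show that correlation lowers the coverage of exchangeable attempts at a fixed number of attempts. The leaves of a multi-level tree are in general not exchangeable, and we hold tokens fixed.

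**Comparisons between trees.** Benjamini & Peres (1992) showed that a tree-indexed Markov chain is dominated by independent paths, one for each leaf. Pemantle & Peres (1994) sharpened this with a log-convexity induction, comparing a tree with any spherically symmetric tree whose generations are at least as large. These results hold for all target sets and count whole vertices. Our effective size discounts each fork by the variance already resolved, which is what a comparison at equal cost requires. For preset trees, the inequality $Y\ge u-F$ is Hunter's (1976) spanning-tree bound on a union. It gives the case $n\le2$, but it is linear in $n$ and eventually becomes vacuous.

**Sharp martingale inequalities.** Lemma 1 is an instance of the special-function method of Burkholder (1984), with an added condition for forks. The geometric criterion uses the classical joint convexity of relative entropy.

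**Search with rewinding.** Azarmehr et al. (2026) characterize optimal search in a Markov chain that can be rewound after any step, and show that rewinding can save an exponential factor. The staged chain in the proof of Theorem 3, and the rule of resuming from the best state seen, follow their example and algorithm. Theorem 3 shows that the saving is below a factor of two when continuations must be completed and no shared pair pays at any stopping time.
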